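# THE SEMISMOOTH NEWTON METHOD FOR LIFTED COMPLEMENTARITY CONSTRAINTS CAN DIVERGE WITHOUT UPPER-LEVEL STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The semismooth Newton method for lifted mathematical programs with complementarity constraints converges locally superlinearly under linear independence, second-order sufficiency and upper-level strict complementarity. We show that without the last assumption it need not converge even from almost all nearby points. Our examples minimize a positive definite quadratic form over complementary pairs of variables. For every lifting power $s>1$ and every $\rho>0$, there is such a problem on which the primal error is asymptotically proportional to $\rho^k$, for an open set of starting points accumulating at the solution. For $s=2$, two pairs suffice for divergence, whereas with one pair the method converges from almost every point on this class. Escape from a fixed neighbourhood also occurs for every pairwise lifting by one artificial variable that has a semismooth derivative and is BD-regular under upper-level strict complementarity. Finally, for $s=2$ the linesearch version can converge at any linear rate below the bound that its Armijo test imposes on unit steps.

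**Key words:** mathematical program with complementarity constraints, lifting, semismooth Newton method, singular solution, divergence.

**AMS subject classifications.** 90C30, 90C33, 65K05, 65H10.

## 1 Introduction

A *mathematical program with complementarity constraints* (MPCC) has the form

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ \langle G(x),H(x)\rangle=0,\tag{1.1}$$

with smooth $f$ and smooth $\mathbb R^m$-valued $G$ and $H$. Stein [14] removed the kinks of the feasible set by *lifting* the problem to

$$\min\ f(x)\quad\text{s.t.}\quad(\max\{0,-y\})^s=G(x),\quad(\max\{0,y\})^s=H(x),\tag{1.2}$$

where $y\in\mathbb R^m$, $s>1$, and operations are componentwise. He used $s=3$. Izmailov, Pogosyan and Solodov [8] took $s=2$ and applied the semismooth Newton method (SNM) to the Lagrange system of (1.2). They proved local superlinear convergence to a strongly stationary point under three assumptions [8, Theorem 3.2]. The first two are linear independence of the gradients of the active components of $G$ and $H$ (MPCC-LICQ) and second-order sufficiency. The third is *upper-level strict complementarity* (ULSCC): if $G_i$ and $H_i$ both vanish at the solution, then both of their multipliers are positive.

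Other Newton-type methods for MPCC converge fast without ULSCC [7, 9]; see also [10] for a recent local analysis of an SQP method. It is therefore natural to ask what survives for the lifted method. Without ULSCC the solution of the Lagrange system is singular, and the theory of 2-regular singular solutions [5, 11, 4] might suggest linear convergence from most nearby points. We show that no such statement holds, already for the problems

$$\min\ \tfrac12\langle Qx,x\rangle\quad\text{s.t.}\quad x=(a,b)\in\mathbb R^m\times\mathbb R^m,\ a\ge0,\ b\ge0,\ \langle a,b\rangle=0,\tag{1.3}$$

with $Q$ symmetric and positive definite. Here the solution $x=0$ is strongly stationary and satisfies MPCC-LICQ and second-order sufficiency. Its multipliers are zero, so ULSCC is the only assumption that fails.

For general equations, divergence from points arbitrarily close to an irregular singular solution was found by Griewank and Osborne [6], and we borrow from that literature the device of factoring out the scale of the iterates. The difficulty here is that the equation cannot be chosen freely: its nonlinearity is fixed by the lifting, and the only datum is a positive definite matrix. We obtain the necessary freedom from sign changes of $y$, which switch the iteration between $a_i$ and $b_i$.

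Section 2 describes the Newton step for (1.3). Section 3 realizes every ratio $\rho>0$ for every power $s>1$. It also shows that, for $s=2$, divergence on an open set first occurs in the class (1.3) at $m=2$. Section 4 treats more general semismooth liftings. Section 5 deals with the initialization and globalization used in [8].

We write $\operatorname{diag}(v)$ for the diagonal matrix with diagonal $v$, and $\mathbf 1$ for the vector of ones. Products and quotients of vectors are componentwise. The symbols $\partial_B$ and $\partial$ denote the B-differential and the Clarke Jacobian.

## 2 Some basic facts about the Newton iteration

Set $\pi(y)=((\max\{0,-y\})^s,(\max\{0,y\})^s)$. The Lagrange system of the lifted problem (1.3) is

$$\Phi(u):=\big(Qx-\lambda,\ \pi'(y)^{\rm T}\lambda,\ \pi(y)-x\big)=0,\qquad u=(x,y,\lambda),\quad\lambda=(\lambda_G,\lambda_H).\tag{2.1}$$

Its only solution is $u=0$, because (2.1) implies $\langle Qx,x\rangle=\langle\lambda,\pi(y)\rangle=s^{-1}\langle\pi'(y)^{\rm T}\lambda,y\rangle=0$.

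An SNM step solves $\Lambda(u^+-u)=-\Phi(u)$ with $\Lambda\in\partial_B\Phi(u)$. The sequences constructed in Section 3 stay in the region where no $y_i$ vanishes. There $\Phi$ is smooth and SNM is the ordinary Newton method, so the choice of $\Lambda$ plays no role.

For $u$ in this region, let $x_J\in\mathbb R^m$ be the vector whose $i$th component is $a_i$ if $y_i<0$ and $b_i$ if $y_i>0$. Define $\lambda_J$ and $Q_{JJ}$ accordingly, and put

$$z=|y|^s,\qquad\kappa=(s-1)/s,\qquad A(u)=Q_{JJ}+\kappa\operatorname{diag}(\lambda_J/z).$$

The matrix $A(u)$ is the *reduced Hessian*: it represents the Hessian of the Lagrangian on the null space of the constraint Jacobian, in the coordinates $x_J$.

**Proposition 2.1** *If no $y_i$ vanishes, then $\Phi'(u)$ is nonsingular exactly when $A(u)$ is. In that case the Newton iterate $u^+=N(u)$ is determined, together with a vector $h\in\mathbb R^m$, by*

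$$y^+=(\mathbf 1-h/s)y,\qquad x^+_J=(\mathbf 1-h)z,\qquad\lambda^+=Qx^+,\qquad\lambda^+_J=\kappa h\lambda_J,\tag{2.2}$$

*where $J$ refers to $y$ and the other components of $x^+$ are zero.*

**Proof.** Define $h$ by the first equality. The first two derivatives of $|y_i|^s$ are $sz_i/y_i$ and $s(s-1)z_i/y_i^2$, so linearizing (2.1) gives the other relations. Eliminating $x^+$ and $\lambda^+$ leaves $A(u)(hz)=Q_{JJ}z$. ∎

Thus $N(u)$ depends only on $y$ and $\lambda_J$. Moreover, $z_i^+=\psi(h_i)z_i$, where $\psi(h)=|1-h/s|^s$.

We shall use the following linearization. Suppose that $z_i$ and $(x_J^+)_i$ receive infinitesimal increments $\sigma_iz_i$ and $\chi_i^+(x_J^+)_i$, and that $h_i\ne s$. Since $\psi'(h)/\psi(h)=-1/(1-h/s)$, we obtain

$$dh_i=(1-h_i)(\sigma_i-\chi_i^+),\qquad\frac{dz_i^+}{z_i^+}-\chi_i^+=\alpha_i(\sigma_i-\chi_i^+),\qquad\alpha_i=\frac{(s-1)h_i}{s-h_i}.\tag{2.3}$$

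The map $N$ commutes with the dilations $\delta_t(x,y,\lambda)=(tx,t^{1/s}y,t\lambda)$, $t>0$, and $A(\delta_tu)=A(u)$. Let $\Pi$ be a permutation of the indices, applied simultaneously to $a,b,y,\lambda_G,\lambda_H$, that preserves the objective function. Then $N$ also commutes with $\Pi$. Setting $T=\Pi N$, we have $\Pi^ku^k=T^k(u^0)$ along a Newton sequence.

We call $u^*$ a *stable self-similar point with ratio $\rho$* if the following conditions hold for some such $\Pi$:

- no $y_i^*$ vanishes, $A(u^*)$ is nonsingular, and $T(u^*)=\delta_\rho u^*$;
- the Jacobian of $\delta_{1/\rho}T$ at $u^*$ has $1$ as an algebraically simple eigenvalue, and its other eigenvalues lie in the open unit disc.

Let $\Sigma=\{u\mid y_1=y_1^*\}$. Every $u$ with $y_1y_1^*>0$ is uniquely of the form $\delta_{t(u)}v$ with $t(u)>0$ and $v\in\Sigma$.

**Proposition 2.2** *Let $u^*$ be a stable self-similar point with ratio $\rho$, and let $\omega>0$. There are arbitrarily small open neighbourhoods $V$ of $u^*$ in $\Sigma$ for which the open set $W=\{\delta_tv\mid t>0,\ v\in V\}$ has the following properties.*

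*(a) $T(W)\subset W$, and for each $u\in W$ there is $c>0$ such that $\delta_{\rho^{-k}}T^k(u)\to\delta_cu^*$.*

*(b) There is $\nu>0$ such that $v\in V$ and $\|w-N(v)\|\le\nu$ imply $\Pi w\in W$ and $|t(\Pi w)-\rho|<\omega$.*

**Proof.** In the coordinates $(\theta,v)$, where $\theta=\log t(u)$, the map $\delta_{1/\rho}T$ takes the form $(\theta,v)\mapsto(\theta+g(v),\Gamma(v))$. Here $g$ and $\Gamma$ are smooth near $u^*$, with $g(u^*)=0$ and $\Gamma(u^*)=u^*$. The Jacobian is block triangular, so $\Gamma'(u^*)$ has spectral radius less than one. In a suitable norm, $\Gamma$ is therefore a contraction on the closure of every small ball $V$ centred at $u^*$.

Its iterates $v^k$ tend to $u^*$ geometrically, so $\sum_kg(v^k)$ converges. This proves (a). For small $V$ we also have $|\rho\exp g-\rho|<\omega/2$ on $\operatorname{cl}V$, and $\Gamma(\operatorname{cl}V)$ is a compact subset of $V$. Continuity and compactness give (b). ∎

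Observe that the solution $u=0$ belongs to the closure of $W$.

## 3 Prescribed rates and divergence

In the first construction the pairs form a cycle. At each iteration one $y_i$ is positive. The remaining pairs have $(\lambda_J)_i=0$ and act as a memory of earlier iterates. The coefficients of this memory can be chosen to place the eigenvalues inside the unit disc, as in pole placement for linear control systems.

**Proposition 3.1** *For every $s>1$ and $\rho>0$, some problem (1.3) has a stable self-similar point $u^*$ with ratio $\rho$, such that $A(u^*)$ is positive definite and $x^*$ has a negative component. If $s=2$ and $\rho<5/4$, one can take $m=6$.*

**Proof.** *The data.* Choose $h_0>\max\{s,\rho/\kappa\}$ and an integer $n>2(s-1)(h_0-1)$. Set

$$m=n+3,\qquad\gamma=\frac{\rho}{\kappa h_0}\in(0,1),\qquad\beta=\frac{1-h_0}{\rho}<0.$$

If $s=2$ and $\rho<5/4$, we may take $h_0<5/2$ and $n=3$. Number the pairs by $0,\dots,m-1$, modulo $m$. Define

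$$\alpha_1=-\frac{n}{2(h_0-1)},\qquad\alpha_i=\frac{n+1-i}{2i}\quad(i=2,\dots,n+1),\tag{3.1}$$

and put $h_i=s\alpha_i/(\alpha_i+s-1)$ for $i=1,\dots,n+1$, in agreement with (2.3). Since $\alpha_1<-(s-1)$, we have $h_1>s$. For $i=2,\dots,n+1$ we have $0\le h_i<s$.

The function $\psi$ maps $(-\infty,s)$ onto $(0,\infty)$. We can thus choose $h_{n+2}<s$ with $\prod_{i=0}^{m-1}\psi(h_i)=\rho^m$. Then there are positive numbers $z_i$ satisfying

$$z_0=1,\qquad\rho z_{i-1}=\psi(h_i)z_i\quad\text{for all }i.\tag{3.2}$$

Set $p_0=0$ and $p_i=(1-h_i)z_i/(1-h_0)$ for $i\ne0$, and let

$$f(a,b)=\frac{1-\gamma}2\sum_ib_i^2+\frac\gamma2\Big(\sum_ib_i\Big)^2+\frac12\sum_i\Big(a_i-\sum_jp_{i-j}b_j\Big)^2.$$

This form is positive definite and invariant under the shift $(\Pi y)_i=y_{i+1}$.

*The self-similar point.* For $\hat x=(p,(1,0,\dots,0))$ we have $Q\hat x=(0,(1,\gamma,\dots,\gamma))$. Define

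$$x^*=\beta\Pi\hat x,\qquad\lambda^*=Qx^*,\qquad y_0^*=1,\qquad y_i^*=-z_i^{1/s}\quad(i\ne0).$$

Then $x_J=(b_0,a_1,\dots,a_{m-1})$, $\lambda_G^*=0$ and $(\lambda_H^*)_0=\gamma\beta$. Since $1+\kappa\gamma\beta=1/h_0$, the quadratic form of $A(u^*)$ is

$$\sum_{i\ne0}(a_i-p_ib_0)^2+b_0^2/h_0,$$

which is positive definite. The relations (2.2) hold with the chosen $h$ and $x^+=\rho\beta\hat x$. Exactly $y_0$ and $y_1$ change sign in this step. Together with (3.2), this yields $T(u^*)=\delta_\rho u^*$.

*The eigenvalues.* Let a tilde denote the image under $\delta_{1/\rho}T$, and now regard $z$ and $h$ as functions of $u$ near $u^*$. We have

$$\rho(\tilde\lambda_G)_{i-1}=\kappa h_i(\lambda_G)_i\quad(i\ne0),\qquad\rho(\tilde\lambda_G)_{m-1}=a_0^+-p_0b_0^+=0.$$

As $\lambda_G^*=0$, the corresponding rows of the Jacobian involve only $\lambda_G$ and form a nilpotent block. The columns corresponding to $x$ and to $(\lambda_H)_i$, $i\ne0$, are zero. It remains to study the variables $z$ and $\ell=(\lambda_H)_0$ when $\lambda_G=0$. In this case (2.2) gives

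$$b_0^+=(1-h_0)z_0=\kappa h_0\ell,\qquad a_i^+=p_ib_0^+,\qquad\rho\tilde\ell=\gamma b_0^+.$$

Put $\chi=d\ell/\ell$ and $v_i=dz_i/z_i-\chi$. In (2.3), every $\chi_i^+$ can be taken equal to $\tilde\chi=db_0^+/b_0^+$. Also $dh_0=h_0(\tilde\chi-\chi)$. Consequently,

$$\tilde\chi=\chi-(h_0-1)v_0,\qquad\tilde v_{i-1}=\alpha_i\big(v_i+(h_0-1)v_0\big)\quad\text{for all }i.$$

Because $\alpha_{n+1}=0$, we have $\tilde v_n=0$. In the order $v_n$, $(v_0,\dots,v_{n-1})$, $v_{n+2}$, $v_{n+1}$, $\chi$, this linear map is block triangular, with diagonal blocks $0,B,0,0,1$. By (3.1), the characteristic polynomial of $B$ is

$$\zeta^n-(h_0-1)\sum_{j=1}^n\alpha_1\cdots\alpha_j\,\zeta^{n-j}=\sum_{j=0}^n\binom nj2^{-j}\zeta^{n-j}=(\zeta+1/2)^n.$$

Apart from the simple eigenvalue $1$, all eigenvalues are therefore $0$ or $-1/2$. ∎

For the power used in [8], a ratio greater than one can be obtained with only four variables. Put $\xi=(a_1/10,\,b_2/27)$ and $\eta=(a_2/10,\,b_1/27)$, and consider

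$$f=\tfrac12\langle P\xi,\xi\rangle+\tfrac12\langle P\eta,\eta\rangle+\langle R\xi,\eta\rangle,\qquad P=11\begin{pmatrix}3&-7\\-7&97\end{pmatrix},\quad R=9\begin{pmatrix}0&-1\\-1&100\end{pmatrix}.\tag{3.3}$$

**Proposition 3.2** *The form (3.3) is positive definite. For $s=2$, the corresponding problem (1.3) has a stable self-similar point $u^*$ with ratio $9/8$, and $A(u^*)$ is positive definite.*

**Proof.** Both matrices

$$P-R=\begin{pmatrix}33&-68\\-68&167\end{pmatrix},\qquad P+R=\begin{pmatrix}33&-86\\-86&1967\end{pmatrix}$$

are positive definite, and hence so is $f$. The transposition $\Pi$ of the two pairs interchanges $\xi$ and $\eta$ and preserves $f$.

Let $C=\operatorname{diag}(10,27)$ and $\ell=C\lambda_J$. For $y_1<0<y_2$, the step (2.2) becomes

$$\eta^+=0,\qquad C\xi^+=(\mathbf 1-h)z,\qquad P\xi^+=h\ell/2.\tag{3.4}$$

Take $y^*=(-1,\sqrt{18})$. Let $x^*$ be given by $\xi=0$ and $\eta=-\frac89\mathbf 1$, and let $\lambda^*=Qx^*$. Then $z=(1,18)$, $\ell=R\eta=(8,-792)$, and

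$$CA(u^*)C=\begin{pmatrix}73&-77\\-77&473\end{pmatrix}$$

is positive definite. The solution of (3.4) is $h=(11,5/2)$, $\xi^+=-\mathbf 1$. It gives $y^+=(9/2,-\sqrt{18}/4)$, so $T(u^*)=\delta_{9/8}u^*$.

Only the variables $z$ and $\ell$ have nonzero columns in the Jacobian. We use the relative increments

$$\sigma=dz/z,\qquad\chi=d(R^{-1}\ell)/(R^{-1}\ell),\qquad w=dh/h,$$

and tildes as before. The new value of $\ell$ under $T$ is $R\xi^+$, so $\tilde\chi=d\xi^+/\xi^+$. From (2.3) and (3.4),

$$w=\hat P\tilde\chi-\hat R\chi,\qquad\sigma=\tilde\chi-Ew,\qquad\tilde\sigma=S(\tilde\chi+Fw).$$

Here $S$ interchanges the two coordinates, and

$$\hat P=\begin{pmatrix}-\frac34&\frac74\\[2pt]-\frac7{90}&\frac{97}{90}\end{pmatrix},\quad\hat R=\begin{pmatrix}0&1\\-\frac1{99}&\frac{100}{99}\end{pmatrix},\quad E=\operatorname{diag}\Big(\frac{11}{10},\frac53\Big),\quad F=\operatorname{diag}\Big(\frac{121}{90},\frac{25}3\Big).$$

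The matrices $\hat P$ and $\hat R$ are $P$ and $R$ with each row divided by its sum, while $E_{ii}=h_i/(h_i-1)$ and $F_{ii}=-\alpha_iE_{ii}$.

Substitute $(\tilde\sigma,\tilde\chi)=\zeta(\sigma,\chi)$ and eliminate $w$ and $\sigma$. The characteristic polynomial is then seen to be a constant multiple of $\det\Delta(\zeta)$, where

$$\Delta(\zeta)=(\zeta E+SF)(\zeta\hat P-\hat R)-\zeta^2I+\zeta S.$$

Adding the first column of $\Delta$ to the second, we find

$$\det\Delta(\zeta)=(\zeta-1)\det\begin{pmatrix}-\frac{73}{40}\zeta^2-\frac{35}{54}\zeta+\frac{25}{297}&\ \frac1{10}\zeta+\frac{25}3\\[4pt]-\frac7{54}\zeta^2+\frac{101}{11880}\zeta&\ \frac23\zeta+\frac{121}{90}\end{pmatrix}=-\frac{65}{54}(\zeta-1)q(\zeta),$$

with

$$q(\zeta)=\zeta^3+\frac{21459}{14300}\zeta^2+\frac{18949}{25740}\zeta-\frac{11}{117}.$$

Since $q(0.1)<0<q(0.11)$, one root lies in $(0.1,0.11)$. The other two have their sum in $(-1.62,-1.60)$ and their product in $(0.85,0.95)$. They are thus complex conjugate and of modulus less than one. ∎

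Combining these constructions with Proposition 2.2(a), for $V$ so small that $A$ is positive definite on it, we obtain the main result.

**Theorem 3.1** *For every $s>1$ and $\rho>0$ there are a problem (1.3) and an open set $W$, with $0\in\operatorname{cl}W$, such that the following holds. For each $u^0\in W$, the Newton sequence for (2.1) is well defined, all its reduced Hessians are positive definite, and*

$$\lim_{k\to\infty}\rho^{-k}\|x^k\|\in(0,\infty).$$

*In particular, the sequence diverges to infinity if $\rho>1$. For $s=2$ and $\rho=9/8$ one can take problem (3.3), which has $m=2$.*

Each of these Newton steps is the unique global minimizer of the corresponding SQP subproblem. A test of the inertia of the Newton matrix would therefore not detect the failure.

We next show that the number of pairs in (3.3) is the least possible.

**Theorem 3.2** *Let $s=2$ and $m=1$ in (1.3). For almost every $u^0$, the Newton sequence is well defined and converges to $0$. If $Q_{12}\ne0$, then also $\|x^{k+1}\|/\|x^k\|\to(3-\sqrt5)/2$ for almost every $u^0$.*

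**Proof.** Put $\tau=\lambda_J/(Q_{JJ}z)$ and $g(\tau)=1-(1+\tau)^{-2}$. For $\tau\ne-1,-2$, Proposition 2.1 gives

$$y^+=\frac{1+\tau}{2+\tau}\,y,\qquad x_J^+=\frac{\tau z}{2+\tau},\qquad\tau^+=\begin{cases}c\,g(\tau),&-2<\tau<-1,\\ g(\tau),&\text{otherwise.}\end{cases}$$

Here $c$ is $Q_{12}/Q_{11}$ or $Q_{12}/Q_{22}$, depending on the sign of $y$. It suffices to fix the sign of $y^0$ and prove the claims for almost every $\tau_0$. We discard $\tau_0=0$ and the countably many values whose orbits reach $-1$ or $-2$.

On $(-1,\infty)$ the function $g$ is increasing and strictly concave, with $g(0)=0$ and $g'(0)=2$. An orbit that becomes positive thus tends to the fixed point $\tau^*=(\sqrt5-1)/2$. Then $y^{k+1}/y^k\to\tau^*$ and $\|x^{k+1}\|/\|x^k\|\to(\tau^*)^2$, as required.

If $\tau<-2$, then $\tau^+>0$. No orbit stays in $(-1,0)$, since $g(\tau)<2\tau$ there. If $Q_{12}<0$, a visit to $(-2,-1)$ is followed by a positive value. If $Q_{12}=0$, it is followed by $\tau=0$, after which $x$ and $\lambda$ vanish and $y$ is halved at each step.

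Suppose now that $Q_{12}>0$. We must show that the Borel set $Z$ of those $\tau_0$ whose orbits stay in $(-2,0)$ is null. Each such orbit visits $(-2,-1)$ infinitely often. The inverse branches on $(-1,0)$ and $(-2,-1)$ are

$$\zeta\mapsto-1+(1-\zeta)^{-1/2},\qquad\zeta\mapsto-1-(1-\zeta/c)^{-1/2}.$$

They extend to injective holomorphic self-maps of $\Omega=\mathbb C\setminus[0,\infty)$.

Take $\tau_0\in Z$ and $k\ge1$ with $\tau_k\in(-2,-1)$. Let $B_k$ be the composition of inverse branches that takes $\tau_k$ back to $\tau_0$. The interval $I_k=B_k([-3,-1])\subset(-2,0)$ contains $\tau_0$, and its subinterval $B_k([-3,-2))$ does not meet $Z$.

By the Koebe distortion theorem [13], the ratio $\max|B'|/\min|B'|$ on a fixed compact subset of $\Omega$ is bounded uniformly over all injective holomorphic functions $B$ on $\Omega$. The subinterval therefore occupies at least a fixed fraction of $I_k$.

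Finally, the quantity $|\tau g'(\tau)/g(\tau)|=2/|(1+\tau)(2+\tau)|$ exceeds $1$ on $(-1,0)$ and is at least $8$ on $(-2,-1)$. The lengths of the $I_k$ thus tend to zero in the coordinate $\log|\tau|$, and hence also in $\tau$. So $Z$ contains no Lebesgue density point of itself, and is null. ∎

We close this section with a comparison to earlier work. The 2-regularity used in [5, 11, 4] is absent here. For $s=2$, the null space of $\Phi'(0)$ is the $y$-space, and the degenerate block $\pi'(y)^{\rm T}\lambda$ vanishes identically on it.

Special algebraic rates at irregular singularities with a one-dimensional null space are classical [2, 6], and we claim no novelty for the appearance of the golden ratio. The purpose of Theorem 3.2 is to exclude divergence on an open set when $m=1$.

Cyclic symmetry was used by Ben Gharbia and Gilbert [1] to make the Newton-min method cycle on linear complementarity problems with a P-matrix. That method is nevertheless locally convergent, whereas the failure in Theorem 3.1 occurs in every neighbourhood of the solution.

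## 4 Other semismooth liftings

At the end of [8, Section 3], the possibility of using other semismooth liftings is raised. We show that, for liftings of the following kind, this does not remove the need for ULSCC.

Recall that a locally Lipschitz map $\Psi$ is *semismooth* at $\bar u$ if it is directionally differentiable there and

$$\Psi(u)-\Psi(\bar u)-\Lambda(u-\bar u)=o(\|u-\bar u\|)$$

uniformly in $\Lambda\in\partial\Psi(u)$. It is *BD-regular* at $\bar u$ if all matrices in $\partial_B\Psi(\bar u)$ are nonsingular. At a zero of $\Psi$, these two properties imply the error bound $\|u-\bar u\|=O(\|\Psi(u)\|)$; see [12].

Let $D=\{w\in\mathbb R^2\mid w\ge0,\ w_1w_2=0\}$. We call a map $e(w,c)$, from a neighbourhood of $0$ in $\mathbb R^2\times\mathbb R$ to $\mathbb R^2$, a *regular lifting* if:

(i) $e$ is differentiable, $e'$ is semismooth at $0$, $e(0)=0$, and $e'(0)$ has rank two;

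(ii) the projection $(w,c)\mapsto w$ maps a neighbourhood of $0$ in $e^{-1}(0)$ homeomorphically onto a neighbourhood of $0$ in $D$;

(iii) the Lagrange system for minimizing $w_1+w_2$ subject to $e(w,c)=0$ is BD-regular at the origin with its multiplier.

Condition (iii) asks for the conclusion of [8, Proposition 3.2] on just one problem that satisfies ULSCC. In the rest of this section $s=2$, so that $\pi(c)-w$ is the regular lifting of [8].

**Proposition 4.1** *Let $e$ be a regular lifting. After multiplying $e$ by a constant nonsingular matrix, rescaling $w_1$ and $w_2$ by positive factors, and possibly reversing $c$, one has*

$$e=\pi(c)-w+o(c^2),\quad e_w=-I+o(1),\quad e_c=\pi'(c)+o(|c|),\quad\Lambda_{cc}=\pi''(c)+o(1)\tag{4.1}$$

*as $0\ne c\to0$. The estimates are uniform in $\Lambda\in\partial e'(w,c)$ and in $w$ with $w/c^2$ bounded. Here $\Lambda_{cc}$ is the part of $\Lambda$ that corresponds to differentiating twice in $c$.*

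**Proof.** By (i), the zero set of $e$ is a $C^1$ curve near $0$. Both $w_1$ and $w_2$ are minimal on it at the origin, so its tangent is the $c$-axis. Hence $e_c(0)=0$ and $e_w(0)$ is nonsingular. We normalize so that $e_w(0)=-I$.

Directional differentiability gives vectors $v_\pm$ such that $e_c(0,c)=2cv_\pm+o(|c|)$ for $\pm c>0$. Since $e'$ is Lipschitz, the same expansion holds for $e_c(w,c)$ when $w=O(c^2)$. Integration gives, for all small $w$,

$$e(w,c)=c^2v_\pm-w+o(c^2)+O\big(\|w\|(\|w\|+|c|)\big).$$

For $w=O(c^2)$, semismoothness yields $e_c(w,c)=\Lambda_{cc}c+o(|c|)$, and so $\Lambda_{cc}=2v_\pm+o(1)$.

The zero set has the form $w=c^2v_\pm+o(c^2)$. By (ii), its two halves project into different half-axes. After possibly reversing $c$, we thus have $v_-=(r_1,0)$ and $v_+=(0,r_2)$ with $r_1,r_2\ge0$.

Suppose that one of $v_\pm$ is zero. On the corresponding side take $w=0$ and the multiplier $-(e_w(0,c)^{\rm T})^{-1}\mathbf 1$. The residual of the system in (iii) is then $o(|c|)$, which contradicts the error bound. Hence $r_1,r_2>0$. Dividing $w_j$ and $e_j$ by $r_j$ gives (4.1). ∎

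**Theorem 4.1** *For each regular lifting $e$ there is a nonempty open set $\mathcal Q$ of symmetric positive definite $4\times4$ matrices with the following property. Let $f$ be $C^2$ near $0\in\mathbb R^4$, with $f'(0)=0$ and $f''(0)\in\mathcal Q$. Apply SNM to the Lagrange system of*

$$\min\ f(a,b)\quad\text{s.t.}\quad e(a_i,b_i,y_i)=0,\quad i=1,2.$$

*Then there are a neighbourhood $U$ of the solution $u=0$, and an open set of starting points with $0$ in its closure, from which every SNM sequence leaves $U$ after finitely many well-defined steps.*

**Proof.** SNM is invariant under nonsingular linear changes of variables and equations, so we may assume (4.1). Take $Q$, $N$, $\Pi$ and $u^*$ from Proposition 3.2. Take $V$, $W$ and $\nu$ from Proposition 2.2 with $\omega=1/16$, choosing $V$ so small that the compact set $K=\operatorname{cl}V\cup\Pi\operatorname{cl}V$ lies in the domain of $N$.

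Let $\Psi$ be the Lagrange map of the present problem, with blocks ordered as in (2.1), and define

$$\Psi_t(v)=\operatorname{diag}(t^{-1}I,\ t^{-3/2}I,\ t^{-1}I)\,\Psi(\delta_tv).$$

The SNM steps for $\Psi$ at $\delta_tv$ are the images under $\delta_t$ of the SNM steps for $\Psi_t$ at $v$.

Consider a matrix in $\partial_B\Psi_t(v)$. The generalized second derivatives of $e$ are bounded. Those of type $ww$ enter this matrix with the factor $t$, and those of type $wc$ or $cw$ with the factor $t^{1/2}$. All other terms involving $e$ are described by (4.1). Therefore, as $t\downarrow0$, the vector $\Psi_t(v)$ and all matrices in $\partial_B\Psi_t(v)$ converge uniformly on $K$ to the value and the Jacobian of (2.1), with $f''(0)$ in place of $Q$.

Let $\mathcal Q$ be a sufficiently small neighbourhood of $Q$. Then there is $t_0>0$ such that, for $t\le t_0$ and $v\in K$, every SNM iterate for $\Psi_t$ at $v$ exists and lies within $\nu$ of $N(v)$.

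Suppose that $\Pi^ku^k\in W$ and $t_k:=t(\Pi^ku^k)\le t_0$. Since $\Pi$ is an isometry commuting with $N$, Proposition 2.2(b) gives

$$\Pi^{k+1}u^{k+1}\in W,\qquad t_{k+1}\ge\tfrac{17}{16}\,t_k.$$

Starting from any $u^0\in W$ with $t(u^0)<t_0$, we thus reach an index $k$ with $t(\Pi^ku^k)>t_0$. At this index $\|y^k\|>\sqrt{t_0}$. ∎

For the lifting of [8], this theorem shows that the escape survives small perturbations of (3.3), including those that destroy its symmetry.

## 5 Random starting points and the globalized method

Throughout this section $s=2$. The set $W$ has a cusp at the origin, so one may ask how often it is encountered. In [8, Section 5], the points $x^0$ and $\lambda^0$ are drawn at random from cubes. For (1.3), the artificial variable is then initialized by

$$y_i^0=|b_i^0|^{1/2}\ \text{ if }b_i^0\ge a_i^0,\qquad y_i^0=-|a_i^0|^{1/2}\ \text{ otherwise.}\tag{5.1}$$

**Proposition 5.1** *There is $\vartheta\in(0,1)$ such that, for each even $m$, some problem (1.3) with $m$ pairs has the following property. Let $r>0$ be arbitrary, let $(x^0,\lambda^0)$ be uniform on $[-r,r]^{4m}$, and define $y^0$ by (5.1). Then SNM converges to the solution with probability at most $\vartheta^m$.*

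**Proof.** Consider first (3.3). The set $\mathcal O=\{u\mid T(u)\text{ is defined and lies in }W\}$ is open and invariant under dilations. It contains $(x,y^*,\lambda^*)$ for every $x$, and the method diverges from each of its points.

The rule (5.1) is continuous at $x^0=\pi(y^*)$, where it gives $y^*$. It is also compatible with the dilations. A nonempty open cone of pairs $(x^0,\lambda^0)$ therefore leads into $\mathcal O$. This cone occupies a positive fraction of the cube, independent of $r$.

For general even $m$, take the sum of $m/2$ copies of (3.3) in separate variables. The iteration splits into independent blocks, and convergence requires that none of them start in $\mathcal O$. ∎

**Remark 5.1** With a cubic term, escape occurs also on a set of positive lower Euclidean density at $u=0$. Add $\frac13\sum_jd_jx_j^3$ to (3.3), where $d=Q\pi(y^*)-\lambda^*$. Start from $u^0=r(x,y,\lambda)$, with $(x,y,\lambda)$ near $(\mathbf 1,y^*,\mathbf 1)$. The third relation in (2.2) becomes $\lambda^1=Qx^1+d\,x^0(2x^1-x^0)$, and the other relations then give $h=O(r)$. Hence, uniformly,

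$$\delta_{r^{-2}}u^1\to(\pi(y),\ y,\ Q\pi(y)-d\,x\,x)\qquad(r\downarrow0).$$

The limit is close to $(\pi(y^*),y^*,\lambda^*)\in\mathcal O$. Adding a small compact neighbourhood of this point to $K$ in the proof of Theorem 4.1, we get $\Pi u^2\in W$ for all small $r$. Escape follows as in that proof.

We turn to the globalized method [8, Algorithm 4.1], which performs an Armijo linesearch on $\varphi=\frac12\|\Phi\|^2$ with a parameter $\varepsilon\in(0,1/2)$. We need only two of its features. It uses the Newton direction whenever this direction exists and is sufficiently short. It tries the unit step first, and accepts it exactly when

$$\varphi(N(u))\le(1-2\varepsilon)\varphi(u).\tag{5.2}$$

Accepted unit Newton steps thus reduce $\|\Phi\|$ by a factor of at most $\sqrt{1-2\varepsilon}$. This bound cannot be improved on the class (1.3), even asymptotically.

**Theorem 5.1** *Fix the parameters of [8, Algorithm 4.1], and let $0<\rho<\sqrt{1-2\varepsilon}$. There are a problem (1.3) with $m=6$, and an open set of starting points with $0$ in its closure, from which the algorithm takes only unit Newton steps and*

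$$\lim_{k\to\infty}\frac{\|\Phi(u^{k+1})\|}{\|\Phi(u^k)\|}=\lim_{k\to\infty}\frac{\|x^{k+1}\|}{\|x^k\|}=\rho.$$

**Proof.** Use the problem from Proposition 3.1. The function $\varphi$ is invariant under $\Pi$, and $\varphi(\delta_tu)=t^2(\varphi_0(u)+t\varphi_1(u))$, where

$$\varphi_0(u)=\tfrac12\|Qx-\lambda\|^2+\tfrac12\|\pi(y)-x\|^2,\qquad\varphi_1(u)=\tfrac12\|\pi'(y)^{\rm T}\lambda\|^2.$$

Since $x^*$ has a negative component, $\varphi_0(u^*)>0$. It follows that

$$\frac{\varphi(N(\delta_tv))}{\varphi(\delta_tv)}=\frac{\varphi_0(T(v))+t\varphi_1(T(v))}{\varphi_0(v)+t\varphi_1(v)}\to\rho^2\qquad\text{as }(t,v)\to(0,u^*).\tag{5.3}$$

Apply Proposition 2.2 with $\omega<1-\rho$, so that $W_0=\{\delta_tv\mid0<t<t_0,\ v\in V\}$ is invariant under $T$. For small $V$ and $t_0$, the Newton directions on $W_0$ are short, and (5.2) holds by (5.3). The same is true on each $\Pi^kW_0$. From $W_0$ the algorithm therefore coincides with the Newton method. The two limits follow from (5.3) and Proposition 2.2(a). ∎

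For example, take the value $\varepsilon=10^{-4}$ used in [8], and $\rho^2=0.9997$. For small $W_0$, the ratio in (5.3) exceeds $0.9996$. The 500 iterations allowed in the experiments of [8] then reduce the residual by less than ten percent.

## 6 Concluding Remarks

ULSCC cannot be omitted from the local convergence theorem for lifted MPCC, even if one assumes strong convexity, gives up any rate, and excludes a null set of starting points. Changing the power in (1.2), or passing to another regular lifting in the sense of Section 4, does not restore local stability. For $s=2$, the linesearch of [8] still admits linear convergence with a ratio arbitrarily close to its acceptance threshold.

Theorem 4.1 asserts escape from a neighbourhood and says nothing about the subsequent iterates. In all our examples both multipliers of each pair vanish at the solution, and the constructions rely on switching between $a_i$ and $b_i$. We have not decided whether divergence on an open set is possible when only one multiplier of each pair vanishes, or for the squared-variable formulation [3] of a strongly convex quadratic program. Liftings that couple different pairs also remain to be studied.
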